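# On the range of interaction in sequential Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the αSMC algorithm with $N$ particles arranged on a line, each interacting only with those within distance $b$. The interaction matrices must conserve total weight, but their row sums are unrestricted. For strongly mixing hidden Markov models with uniformly informative observations, we show that the smallest range permitting time-uniform convergence at the Monte Carlo rate is $(\log N)^{1+o(1)}$. Every adaptation rule has long-run mean square error of order at least $e^{-Cb}$. An explicit adaptive rule, which is not computationally efficient, attains $O(1/N)$ with $b=O(\log N(\log\log N)^2)$. Adaptation is essential: matrices chosen in advance have error of order at least $\exp(-Cb^{2/3})$. As a byproduct, we determine up to a $\log\log$ factor the minimax threshold for detecting an oriented path from the origin of the planar lattice in Gaussian noise.

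## 1. Introduction

Resampling keeps a particle filter stable over time, and it is also the step which is hardest to distribute. Whiteley, Lee and Heine [16] introduced αSMC in order to study this conflict. In their algorithm a matrix $\alpha_n$ specifies which particles interact at time $n$. They proved stability whenever these matrices keep the effective sample size (ESS) proportional to the number of particles $N$, and they proposed adaptive rules which achieve this while seeking graphs of small degree.

A graph of small degree may still join particles which are stored far apart. The theory of [16] also leaves open whether adaptation can achieve anything that well-chosen fixed matrices cannot. We therefore place the particles on a line and ask:

*Over what distance must particles interact for the algorithm to be stable, and does adaptation reduce that distance?*

We work under the strong mixing condition of [16]. For lower bounds we also require that the likelihoods stay uniformly away from constant. The answer is then that the distance is $(\log N)^{1+o(1)}$ with adaptation, and at least of order $(\log N)^{3/2}$ without it.

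Section 2 describes the algorithm and related work. We retain from [16] the requirement that the columns of $\alpha_n$ sum to one, and drop the requirement on the rows.

Section 3 presents Theorem 1, a lower bound on the long-run error which depends on the range but not on $N$. It covers every adaptation rule, including those which inspect the whole population and future observations. The proof follows the entropy of the weights across spatial scales.

Section 4 presents Theorem 2, which matches this bound up to a factor $(\log\log N)^2$ in the range. Its main ingredient is a random path of bounded speed which rarely meets any given path. The resulting algorithm shows what is attainable, and we make no claim that it is cheap to run.

Section 5 compares adaptive and non-adaptive interaction. It also applies the random path to the detection problem of Arias-Castro, Candès, Helgason and Zeitouni [1], closing the gap between the exponents in their upper and lower bounds.

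## 2. αSMC with limited range

Consider a hidden Markov model on a countably generated state space, with initial distribution $\mu_0$ and transition kernel $f$. The observations are fixed, and $g_n>0$ is the likelihood at time $n$. Put
$$Q_n(x,dx')=g_{n-1}(x)f(x,dx'),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad \Phi_{p,n}(\mu)=\frac{\mu Q_{p,n}}{\mu Q_{p,n}(1)},$$
with $Q_{n,n}=\mathrm{Id}$. The prediction filter is $\pi_n=\Phi_{0,n}(\mu_0)$ and the marginal likelihood is $Z_n=\mu_0Q_{0,n}(1)$. Fix a state $x_0$ and write $\nu=f(x_0,\cdot)$.

**Assumption (C).** There are finite $\delta,\epsilon\ge1$ such that $g_n(x)\le\delta g_n(y)$ and $f(x,\cdot)\le\epsilon f(y,\cdot)$ for all $n,x,y$.

**Assumption (D).** $\inf_n\operatorname{Var}_\nu(\log g_n)>0$.

Under (C), $f$ has a density $f(x,y)\in[\epsilon^{-1},\epsilon]$ with respect to $\nu$. Assumption (D) holds, for example, if there are finitely many possible observations and none has a $\nu$-a.e. constant likelihood. Some such condition is needed for lower bounds, since constant likelihoods require no interaction.

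Positive constants $c,C$ may change from line to line. They depend only on $\delta$, $\epsilon$ and, where (D) is assumed, its infimum. For a non-negative vector $U$ we write $|U|=\sum_iU^i$, $\|U\|^2=\sum_i(U^i)^2$ and $\operatorname{Ent}(U)=\sum_iU^i\log U^i$.

### 2.1. The general algorithm

Let $\mathcal F_n$ be generated by the particles and any auxiliary randomness up to time $n$, with $\mathcal F_{-1}$ trivial. Each $\alpha_n$ is a non-negative, $\mathcal F_n$-measurable $N\times N$ matrix satisfying
$$\sum_i\alpha_n^{ij}=1\quad\text{for every }j.\tag{1}$$

**Algorithm 1 (αSMC).** Set $W_0^i=1$ and sample $\zeta_0^i\sim\mu_0$ independently. For $n\ge1$, set
$$W_n^i=\sum_j\alpha_{n-1}^{ij}W_{n-1}^jg_{n-1}(\zeta_{n-1}^j),$$
and sample the $\zeta_n^i$, independently given $\mathcal F_{n-1}$, from
$$q_n^i=\frac1{W_n^i}\sum_j\alpha_{n-1}^{ij}W_{n-1}^jg_{n-1}(\zeta_{n-1}^j)f(\zeta_{n-1}^j,\cdot).$$
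If $W_n^i=0$, take $q_n^i=\nu$.

With $w_n=W_n/|W_n|$, the approximations are $\pi_n^N=\sum_iw_n^i\delta_{\zeta_n^i}$ and $Z_n^N=|W_n|/N$. The ESS is $N_n^{\rm eff}=\|w_n\|^{-2}$.

**Definition.** The algorithm has *range* $b\ge1$ if $\alpha_n^{ij}=0$ whenever $|i-j|>b$. It is *non-adaptive* if the sequence $(\alpha_n)$ is fixed in advance. That sequence may depend on the model and on all the observations.

Condition (1) is condition (B$^{++}$) of [16]. Our lower bounds therefore include the doubly stochastic matrices considered there. The matrices in our upper bound need not have unit row sums.

### 2.2. Comments on other algorithms

A ring can be folded onto a line while at most doubling distances. The local exchange filter of Bolić, Djurić and Hong [3], with groups of $M$ particles, is therefore non-adaptive with range $O(M)$. Míguez and Vázquez [14] proved its time-uniform convergence under a hypothesis on the balance of the weights. Heine and Whiteley [9] gave examples in which, for fixed $M$, it does not converge time-uniformly at the Monte Carlo rate.

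Forest resampling [13] and butterfly interactions [10] allow interaction across the whole population. Sen and Thiery [15] proved stability at the Monte Carlo rate for a fixed doubly stochastic matrix with a sufficiently large absolute spectral gap. Testing against a linear function shows that a matrix of range $b$ has gap $O(b/N)$, so their condition requires $b$ of order $N$.

### 2.3. A linear recursion for the weights

Fix a horizon $n$. As in the martingale decompositions of [7, 16], we multiply each weight by the likelihood of the remaining observations. For $p\le n$ put
$$h_p=Q_{p,n}(1),\qquad U_p^i=\frac{W_p^ih_p(\zeta_p^i)}{NZ_n},\qquad V_0^i=\frac1N,\qquad V_{p+1}=\alpha_pU_p.$$
Then $|U_n|=Z_n^N/Z_n$ and $|V_{p+1}|=|U_p|$. Write $v_p=V_p/|V_p|$ and $\kappa=\delta\epsilon$.

**Lemma 1.** *Assume (C). Then $\kappa^{-1}w_p^i\le v_p^i\le\kappa w_p^i$ and*
$$U_p^i=\xi_p^iV_p^i,\tag{2}$$
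*where, given $\mathcal F_{p-1}$, the $\xi_p^i$ are independent, have mean one and lie in $[\kappa^{-1},\kappa]$.*

*If (D) also holds, there is a deterministic set of "noisy" times, containing at least one of any two consecutive times in $\{1,\dots,n\}$, at which $\operatorname{Var}(\xi_p^i\mid\mathcal F_{p-1})\ge c$ for all $i$.*

The proofs of all lemmas and propositions are in the Appendix. Recursion (2) is that of a directed polymer, except that the underlying walk may be steered in response to the environment.

## 3. Instability

**Theorem 1.** *Assume (C) and (D), and let Algorithm 1 have range $b$. There is an integer $T\le e^{Cb}$ such that, for all $N$ and $n$,*
$$\mathbb E\big[(Z_n^N/Z_n)^{1/2}\big]\le\sqrt N\,2^{-\lfloor n/T\rfloor},\tag{3}$$
*and, for all bounded $\varphi$ and $n\ge CT\log(2N)$,*
$$\frac1n\sum_{p=1}^n\mathbb E\big[|\pi_p^N(\varphi)-\pi_p(\varphi)|^2\big]\ge\frac cT\operatorname{Var}_\nu(\varphi).\tag{4}$$
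*If the algorithm is non-adaptive, one may take $T\le\exp(Cb^{2/3})$.*

**Remark 1.** The proof also shows that the time average of $\mathbb E[1/N_p^{\rm eff}]$ is at least $c/T$. The ESS condition of [16] thus cannot be enforced with range $o(\log N)$.

**Remark 2.** By conditioning, the non-adaptive bounds extend to random matrices drawn before the algorithm is run.

By a *solution from time $t$* we mean a sequence which starts from a non-negative $\mathcal F_t$-measurable vector $U_t$ and obeys $U_{p+1}^i=\xi_{p+1}^i(\alpha_pU_p)^i$. The matrices and multipliers are those of the particle system. Theorem 1 rests on the following estimate.

**Proposition 1.** *Under the assumptions of Theorem 1 there is $R\in[1,e^{Cb}]$ with the following property. Suppose a solution from time $t$ has $|U_t|=1$, and $U_t$ has at most $s$ non-zero entries. If $L\ge R(1+\log s)$ is even and $t+L\le n$, then*
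$$\mathbb E\big[|U_{t+L}|\log|U_{t+L}|\,\big|\,\mathcal F_t\big]\ge1.$$
*In the non-adaptive case one may take $R\le\exp(Cb^{2/3})$.*

The passage from this estimate to the theorem uses two familiar polymer arguments: fractional moments [6], and the relation between free energy and overlap [5].

**Proof of Theorem 1.** Let $T=\lceil C_1(bR)^3\rceil$, and let $L$ be the least even integer above $R(1+\log(2bT+1))$. Consider a solution started from a coordinate vector at time $t\le n-T$. For the next $T$ steps it has at most $2bT+1$ non-zero entries.

Let $X$ be the factor by which its mass changes over $L$ of these steps. Given the past, $\mathbb EX=1$, $X\le\kappa^L$ and $\mathbb E[X\log X]\ge1$. Since
$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2,$$
we have $\mathbb E\sqrt X=1-\frac12\mathbb E(\sqrt X-1)^2\le1-c/L$. The square root of the mass is a supermartingale, so Cauchy–Schwarz gives
$$\mathbb E\Big[\sum_i(U_{t+T}^i)^{1/2}\,\Big|\,\mathcal F_t\Big]\le(2bT+1)^{1/2}e^{-c\lfloor T/L\rfloor/L}\le\frac12.$$
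The last inequality holds for large $C_1$, because $L\le CT^{1/3}\log T$.

Return to the particle system. By linearity and subadditivity of the square root, $\mathbb E\sum_i(U_p^i)^{1/2}$ at least halves every $T$ steps. It starts from at most $\sqrt N$, which proves (3).

Next, $S_p=|U_p|/|V_p|\ge\kappa^{-1}$ has conditional mean one and conditional variance at most $\kappa\|v_p\|^2$. Hence $\mathbb E\log S_p\ge-C\,\mathbb E\|w_p\|^2$. By (3) and Jensen's inequality,
$$C\sum_{p=0}^n\mathbb E\|w_p\|^2\ge-\mathbb E\log|U_n|\ge2\lfloor n/T\rfloor\log2-\log N.$$
Finally, $q_p^i\ge\nu/\epsilon$ for $p\ge1$, so
$$\operatorname{Var}(\pi_p^N(\varphi)\mid\mathcal F_{p-1})\ge\epsilon^{-1}\|w_p\|^2\operatorname{Var}_\nu(\varphi).$$
The last two displays give (4). ∎

## 4. Stability

Let $N=mM$ with $m\ge16$. Divide the circle $\mathbb R/m\mathbb Z$ into $m$ unit *cells*, and assign $M$ particles to each. Weight will move by at most one cell per step. After folding, the range is therefore $3M$.

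### 4.1. Routes

Let $K=2^J$ be the least power of two with $K\ge4\log_2m$. For $0\le k<K$, a *block of level $k$* is a set of times $\{l2^k+1,\dots,(l+1)2^k\}$ with $l\in\mathbb Z$. Attach to each block $B$ two variables $s_B,s_B'$, all independent and uniform on $[0,1]$. A *route* is a path on the circle with increments
$$A_t-A_{t-1}=\sum_{B\ni t}\Big(\frac{s_B}{2K}+a_{\operatorname{level}(B)}\,s_B'\Big),\qquad a_k=\frac{\gcd(k,K)}{K(J+2)}.\tag{5}$$
We have $\sum_ka_k=1/2$, so the increments lie in $[0,1]$. Any $\ell$ consecutive integers contain a multiple of $2^{\lfloor\log_2\ell\rfloor}$. Consequently,
$$\text{any $\ell$ consecutive levels contain a $k$ with }a_k\ge\frac{\ell}{2K(J+2)}.\tag{6}$$

**Proposition 2.** *There are numbers $\Psi_n(d_1,\dots,d_n)$ with the following two properties. For all times $t_0<\dots<t_n$ with differences $d_i=t_i-t_{i-1}$, and all arcs $E_i$ of length $2$,*
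$$\mathbb P\big(A_{t_i}-A_{t_{i-1}}\in E_i,\ 1\le i\le n\big)\le\Psi_n(d).$$
*For every $\tau\ge1$, with $C_0$ an absolute constant,*
$$\sum_{d_1,\dots,d_n\ge1}\Psi_n(d)\,e^{-(d_1+\dots+d_n)/\tau}\le\Gamma^n,\qquad\Gamma=C_0\Big(KJ^2+\frac\tau m\Big).$$

**Remark 3.** The first term in (5) is essentially the Häggström–Mossel construction [8] of the unpredictable paths of Benjamini, Pemantle and Peres [2]. The usual analysis conditions on the whole past, and gives $K^2$ in place of $KJ^2$. Hoffman [11] showed that the predictability bounds behind that analysis are sharp. We instead treat the constraints in order of length, which lets each one benefit from the occasional large amplitudes in (6).

### 4.2. An algorithm with adaptive interaction

The *route state* at time $t$ consists of $A_t$ and the variables of the blocks containing $t$. It is a Markov chain, and we write $P_t$ for its kernel from time $t-1$ to time $t$. The *fresh law* of a cell makes the position uniform on that cell and the block variables uniform, all independently. Let $\mathbb 1_i$ be the indicator that a route state lies in the cell of particle $i$.

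Each particle carries a probability measure $\lambda_t^i$ on the route states in its cell. The algorithm has two parameters, $\theta,\beta>0$.

**Algorithm 2.** Initialize as in Algorithm 1, and let $\lambda_0^i$ be the fresh law of the cell of $i$. For $t\ge1$:

1. With probability $1-\exp\{-1/(\theta N)-\beta/N_{t-1}^{\rm eff}\}$, replace all the $\lambda_{t-1}^j$ by their fresh laws. We call this a *reset at time $t-1$*, and include it in $\mathcal F_{t-1}$.
2. Set $\alpha_{t-1}^{ij}=M^{-1}\lambda_{t-1}^jP_t(\mathbb 1_i)$.
3. Obtain $W_t^i$ and $\zeta_t^i$ as in Algorithm 1.
4. Set
$$\lambda_t^i\propto\mathbb 1_i\sum_jW_{t-1}^jg_{t-1}(\zeta_{t-1}^j)\,f(\zeta_{t-1}^j,\zeta_t^i)\,\lambda_{t-1}^jP_t.$$

These matrices satisfy (1) and use no future observations. Step 4 averages over the possible ancestors, in the manner of the marginal particle filter [12].

**Theorem 2.** *Assume (C). There are $\theta,\beta,C$, depending only on $\delta$ and $\epsilon$, such that the following holds. If $m\ge16$, $M\ge C\log m\,(\log\log m)^2$ and $N=mM$, then Algorithm 2 has range $3M$ and, for all $n$ and all bounded $\varphi$,*
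$$\mathbb E\big[|\pi_n^N(\varphi)-\pi_n(\varphi)|^2\big]\le\frac{C\|\varphi\|_\infty^2}N,\qquad\mathbb E\Big[\Big(\frac{Z_n^N}{Z_n}\Big)^2\Big]\le\Big(1+\frac CN\Big)^n.$$

**Remark 4.** These are the two second-moment conclusions of [16, Theorem 2], obtained without a pathwise lower bound on the ESS.

**Remark 5.** Like the rules of [16], Algorithm 2 consults the global ESS. It also evaluates the transition density and stores measures on a space of dimension $O(\log N)$. The theorem concerns the range of its matrices and says nothing about these costs.

**Proposition 3.** *Under the assumptions of Theorem 2, for every horizon $n$ and $p\le n$,*
$$\mathbb E\|v_p\|^2\le\frac CN,\qquad\mathbb E\|V_p\|^2\le\frac CN\,\mathbb E|V_p|^2.$$

**Proof of Theorem 2.** By Lemma 1 and Proposition 3,
$$\mathbb E|U_p|^2\le\mathbb E|V_p|^2+\kappa\,\mathbb E\|V_p\|^2\le(1+C/N)\,\mathbb E|V_p|^2.$$
Since $h_n=1$, we have $U_n=V_n$. Iterating over $p<n$ gives the second inequality.

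For the first, put $\eta_0=\mu_0$ and $\eta_p=\Phi_{p-1,p}(\pi_{p-1}^N)$. By (1), $\eta_p$ is the conditional mean of $\pi_p^N$ given $\mathcal F_{p-1}$. Telescoping gives
$$\pi_n^N(\varphi)-\pi_n(\varphi)=\sum_{p=0}^n\frac{(\pi_p^N-\eta_p)(\psi_p)}{\pi_p^N(h_p)},\qquad\psi_p=Q_{p,n}\big(\varphi-\Phi_{p,n}(\eta_p)(\varphi)\big).$$
Under (C) there is $\varrho<1$, depending only on $\delta$ and $\epsilon$, such that $\|\Phi_{p,n}(\mu)-\Phi_{p,n}(\mu')\|_{\rm tv}\le C\varrho^{n-p}$ for all $\mu,\mu'$; see [7, Proposition 4.3.6] and [16, Lemma 2]. Hence $|\psi_p|\le C\varrho^{n-p}\|\varphi\|_\infty h_p$.

By conditional independence and $\sup h_p\le\kappa\inf h_p$, the $p$th term has $L_2$ norm at most $C\varrho^{n-p}\|\varphi\|_\infty(\mathbb E\|w_p\|^2)^{1/2}$. Lemma 1, Proposition 3 and Minkowski's inequality complete the proof. ∎

## 5. Discussion

### 5.1. Why not choose the matrices in advance?

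Combining the two theorems, with $M$ a power of two, gives the following.

**Corollary 1.** *Assume (C) and (D), and fix a bounded $\varphi$ with $\operatorname{Var}_\nu(\varphi)>0$. Let $N\to\infty$ through powers of two, and write $e_N=\sup_n\mathbb E|\pi_n^N(\varphi)-\pi_n(\varphi)|^2$.*

1. *Some adaptive algorithm of range $O(\log N(\log\log N)^2)$ has $e_N=O(1/N)$.*
2. *If algorithms of range $b_N$ have $e_N=O(N^{-a})$ for some $a>0$, then $\liminf b_N/\log N>0$.*
3. *If those algorithms are non-adaptive, then $\liminf b_N/(\log N)^{3/2}>0$.*

*At the range in part 1, every non-adaptive algorithm has $e_N\ge N^{-o(1)}$.*

The proofs suggest a reason for the difference. With fixed matrices, expected weight follows a Markov chain on the indices. At most time scales the recent velocity of a bounded-speed path predicts its next displacement, and the Markov property makes that prediction available from the current index. Excess weight created at one index therefore tends to stay together. In Algorithm 2 each index holds a whole distribution of velocities, and excess weight disperses along all of them.

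### 5.2. Detecting a path in noise

In the problem of [1], independent unit-variance Gaussian variables are attached to the sites $(t,j)$ with $0\le t<m$, $|j|\le t$ and $j\equiv t \pmod 2$. Under the null hypothesis all means are zero. Under the alternative, the mean is $\mu_m>0$ along an unknown path which starts at the origin and has steps $\pm1$. The minimax risk is the least possible sum of the type I error and the worst-case type II error.

Theorem 1.1 of [1] states that this risk tends to zero if $\mu_m(\log m)^{1/2}\to\infty$, and to one if $\mu_m\log m\,(\log\log m)^{1/2}\to0$. The first exponent is the correct one.

**Corollary 2.** *The minimax risk tends to one if $\mu_m(\log m)^{1/2}\log\log m\to0$.*

**Proof.** Lift a route to $\mathbb R$ with $A_0=0$, and use the law of $(2\lfloor A_t\rfloor-t)_{t<m}$ as a prior. Let $I$ be the number of sites common to two independent such paths. The likelihood ratio has second moment $\mathbb Ee^{\mu_m^2I}$ under the null, so the risk is at least $1-\frac12(\mathbb Ee^{\mu_m^2I}-1)^{1/2}$; see [1, (2.19)].

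Put $\gamma=e^{\mu_m^2}-1$, expand $(1+\gamma)^{I-1}$ over sets of positive meeting times, and condition on one path. Proposition 2 with $\tau=m$ gives
$$\mathbb Ee^{\mu_m^2I}\le e^{\mu_m^2}\Big(1+e\sum_{n\ge1}(\gamma\Gamma)^n\Big)\to1.\qquad∎$$

### 5.3. Concluding remarks

- A factor $(\log\log N)^2$ separates parts 1 and 2 of Corollary 1. We do not know whether range $O(\log N)$ suffices.
- We have not shown that the exponent $3/2$ is attainable without adaptation.
- It remains open whether Theorem 2 can be achieved with doubly stochastic matrices, or at polylogarithmic cost per particle.

## Appendix

### Proof for Section 2

**Proof of Lemma 1.** For $p<n$ we have $h_p=g_pf(h_{p+1})$, so $\sup h_p\le\kappa\inf h_p$. Put $\xi_p^i=h_p(\zeta_p^i)/q_p^i(h_p)$, with $q_0^i=\mu_0$. Algorithm 1 gives $W_p^iq_p^i(h_p)=NZ_nV_p^i$, and the first assertions follow.

Let $\sigma_p=\operatorname{Var}_\nu(h_p)^{1/2}/\inf h_p$. For $p\ge1$, the bound $q_p^i\ge\nu/\epsilon$ gives
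$$\operatorname{Var}(\xi_p^i\mid\mathcal F_{p-1})\ge\sigma_p^2/(\epsilon\kappa^2).$$
Under $\nu$, the function $\log h_p$ has standard deviation at most $\sigma_p$. Also $f(x,\cdot)\le\epsilon\nu$ gives $|\log f(h_{p+1})-\log\nu(h_{p+1})|\le\epsilon\sigma_{p+1}$. Therefore $\operatorname{Var}_\nu(\log g_p)^{1/2}\le\sigma_p+\epsilon\sigma_{p+1}$, and (D) bounds $\max(\sigma_p,\sigma_{p+1})$ from below. ∎

### Proofs and auxiliary results for Section 3

We relabel the starting time in Proposition 1 as zero, and take all expectations conditionally on the past at that time. Thus $\mathbb E|U_p|=1$. We continue to write $V_{p+1}=\alpha_pU_p$.

The first lemma measures how much the multipliers concentrate the weights.

**Lemma 2.** *Let $k_i$ be deterministic probability densities, either Cauchy on $\mathbb R$ or finitely supported on $\mathbb Z$, with entropies $\eta_i$. Put $\rho_U=\sum_iU^ik_i$ and $H(U)=\int\rho_U\log\rho_U$. Then*
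$$0\le\mathbb E[H(U_p)-H(V_p)]\le\log\kappa.$$
*If $p$ is noisy, then*
$$\mathbb E[H(U_p)-H(V_p)]\ge c\exp\mathbb E\Big[\operatorname{Ent}(V_p)-H(V_p)-\sum_iV_p^i\eta_i\Big].$$

**Proof.** Pointwise, $\rho_{U_p}$ has conditional mean $\rho_{V_p}$ and is at most $\kappa\rho_{V_p}$. This gives the first claim. Since $(x\log x)''=1/x$, at a noisy time the expected increase is at least
$$c\,\mathbb E\sum_i\int V_p^ik_i\cdot\frac{V_p^ik_i}{\rho_{V_p}}.$$
Apply Jensen's inequality to the logarithm of the last factor, under the probability measure $\mathbb E\sum_i\int V_p^ik_i(\cdot)$. ∎

The second lemma limits how much of this concentration a matrix of range $b$ can undo. Let $k_r(x)=r/\{\pi(r^2+x^2)\}$, and put
$$\rho_r=\sum_iU^ik_r(\cdot-i),\qquad H_r(U)=\int\rho_r\log\rho_r.$$
The density $k_r$ has entropy $\log(4\pi r)$. Since $k_r*k_{r'}=k_{r+r'}$, Jensen's inequality shows that $H_r(U)$ is non-increasing in $r$.

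**Lemma 3.** *Let $\alpha$ satisfy (1) and have range $b$, and let $r\ge1$.*

*(a) $H_r(U)\le\operatorname{Ent}(U)+|U|\log2$.*

*(b) $|H_r(\alpha U)-H_r(U)|\le b|U|/r$.*

*(c) For integers $a<a'$ with $2^a\ge b$,*
$$\sum_{k=a+1}^{a'}2^k\big[H_{2^k}(U)-H_{2^k}(\alpha U)\big]\le5b\Big(|U|\big[H_{2^a}(U)-H_{2^{a'}}(U)\big]\Big)^{1/2}+2b|U|.$$

**Proof.** By scaling, assume $|U|=1$. Part (a) follows from the log-sum inequality and $\sum_ik_r(x-i)\le2$.

Put $\phi_r=k_r*\log\rho_r$. The bounds $|k_r'|\le k_r/r$ and $|k_r''|\le2k_r/r^2$ give $|\phi_r'|\le1/r$ and $|\phi_r''|\le3/r^2$. By convexity and (1),
$$H_r(U)-H_r(\alpha U)\le\sum_{i,j}U^j\alpha^{ij}\{\phi_r(j)-\phi_r(i)\}.\tag{7}$$
This and the same argument at $\alpha U$ prove (b).

For (c), let $X$ have law $U$, and let $(C_r)$ be an independent Cauchy process. Set
$$S_r=(\log\rho_r)'(X+C_r),\qquad I_r=\mathbb ES_r^2=\int(\rho_r')^2/\rho_r.$$
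Then $\phi_r'(X)=\mathbb E[S_r\mid X]$. For $r<r'$, the identity $\rho_r'*k_{r'-r}=\rho_{r'}'$ gives $\mathbb E[S_r\mid X+C_{r'}]=S_{r'}$. Hence $\mathbb E[S_rS_{r'}]=I_{r'}\le I_r$.

The function $\rho_r(x)$ is harmonic in $(x,r)$, so $\Delta(\rho\log\rho)=|\nabla\rho|^2/\rho$. Integrating in $x$ gives $\partial_r^2H_r\ge I_r$. Taylor's formula at $r$, together with $\partial_rH_r\le0$, yields
$$H_{r/2}-H_r\ge\int_{r/2}^r(u-r/2)I_u\,du\ge r^2I_r/8.$$
With sums over $a<k\le a'$, it follows that
$$\mathbb E\Big(\sum_k2^k\phi_{2^k}'(X)\Big)^2\le\mathbb E\Big(\sum_k2^kS_{2^k}\Big)^2\le3\sum_k4^kI_{2^k}\le24\,(H_{2^a}-H_{2^{a'}}).$$
Multiply (7) at $r=2^k$ by $2^k$, sum over $k$, and expand about $j$. The first-order term is at most $b\,\mathbb E|\sum_k2^k\phi_{2^k}'(X)|$. The remainder is at most $\frac32b^22^{-a}\le2b$. This proves (c). ∎

**Proof of Proposition 1, general case.** Let $k_0=\lceil\log_2b\rceil$. For $k\ge k_0$ define
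$$D(k)=\frac1L\sum_{p=0}^{L-1}\mathbb E\big[H_{2^{k_0}}(U_p)-H_{2^k}(U_p)\big],\qquad e_k=\frac1L\mathbb E\big[H_{2^k}(U_L)-H_{2^k}(U_0)\big].$$
The function $D$ is non-decreasing and $D(k_0)=0$.

By Lemmas 2 and 3(b), a summand of $D(k)$ changes by at most $C$ when $U_p$ is replaced by $V_{p+1}$ or $U_{p+1}$. Split the $L$ steps into consecutive pairs, and select a noisy step from each. Apply Lemmas 2 and 3(a) at these steps, and then Jensen's inequality to the time average. For a constant $c_1\in(0,1]$ we obtain
$$c_1e^{D(k)}\le2^ke_k+\frac1L\sum_{p=0}^{L-1}2^k\,\mathbb E\big[H_{2^k}(U_p)-H_{2^k}(\alpha_pU_p)\big].\tag{8}$$

Define $k_{j+1}=k_j+\lceil9be^{-j}/c_1\rceil$. Let $j_*$ be the least integer with $c_1e^{j_*}>b+1$, and put $k_*=k_{j_*}$. Summing the geometric series gives $k_*\le Cb$.

Suppose that $e_k\le2^{-k_*}$ for all $k_0\le k\le k_*$. Sum (8) over $k_j<k\le k_{j+1}$, where $j<j_*$. Lemma 3(c) and Cauchy–Schwarz give
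$$9b\,e^{D(k_j)-j}\le4b+5b\{D(k_{j+1})-D(k_j)\}^{1/2}.$$
By induction, $D(k_j)\ge j$ for $j\le j_*$. But (8) and Lemma 3(b) give $c_1e^{D(k_*)}\le1+b$, a contradiction. Hence $e_k>2^{-k_*}$ for some $k$.

Convexity gives $H_r(U_L)\le|U_L|\log|U_L|-|U_L|\log(4\pi r)$. The inequality $\rho_r\ge U^ik_r(\cdot-i)$ gives $H_r(U_0)\ge-\log s-\log(4\pi r)$. Therefore
$$L2^{-k_*}<Le_k\le\mathbb E[|U_L|\log|U_L|]+\log s,$$
and we may take $R=2^{k_*}$. ∎

**Proof of Proposition 1, non-adaptive case.** Let $(I_p)$ be the Markov chain with initial law $U_0$ which moves from $j$ to $i$ at time $p$ with probability $\alpha_p^{ij}$. Since the matrices are deterministic, $\mathbb EV_p$ is the law of $I_p$. Put $Y_p=\lfloor I_p/b\rfloor$, and $Y_p=Y_0$ for $p<0$. The increments of $Y$ lie in $\{-1,0,1\}$.

Let $t_*=\lceil\exp(C_2b^{2/3})\rceil$ and assume $L\ge t_*$. For $1\le t\le t_*$ define
$$\sig_t^2=\frac1L\sum_{p=1}^L\mathbb E(Y_{p+t}-2Y_p+Y_{p-t})^2\le4t^2.$$
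Freeze $Y$ after time $L+t_*$ and apply Parseval's identity to its increments. For $0<|\omega|\le\pi$,
$$\sum_{t\ge1}\frac{(2-2\cos t\omega)^2}{t^3|1-e^{i\omega}|^2}\le C\sum_{t\ge1}\frac{\min(t^4\omega^4,1)}{t^3\omega^2}\le C.$$
Hence $\sum_{t\le t_*}\sigma_t^2/t^3\le C$. Hölder's inequality now gives
$$\sum_{t\le t_*}\frac1{1+\sigma_t}\ge\Big(\sum_{t\le t_*}\frac1t\Big)^{3/2}\Big(\sum_{t\le t_*}\frac{(1+\sigma_t)^2}{t^3}\Big)^{-1/2}\ge c(\log t_*)^{3/2}.\tag{9}$$

Let $H_{p,t}$ be the functional of Lemma 2 in which $k_i$ is the law of $Y_{p+t}$ for the chain started from $i$ at time $p$. We have
$$H_{p+1,t}(V_{p+1})=H_{p,t+1}(U_p),\qquad|H_{p,t+1}(U)-H_{p,t}(U)|\le|U|\log3,$$
$$\operatorname{Ent}(V_{p+1})\ge H_{p,1}(U_p)-|U_p|\log b.$$
Write $x_p(t)=\mathbb EH_{p,t}(U_p)$, so that $|x_{p+1}(t)-x_p(t)|\le C$. Define
$$D(t)=\frac1L\sum_{p=0}^{L-1}\{x_p(1)-x_p(t)\},\qquad e_t=\frac{x_L(t)-x_0(t)}L.$$

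For $H_{p,t}$, the term $\mathbb E\sum_iV_p^i\eta_i$ in Lemma 2 is the conditional entropy of $Y_{p+t}$ given $I_p$. An integer-valued variable of variance $u$ has entropy at most $\frac12\log(C(1+u))$. By the Markov property,
$$\mathbb E\operatorname{Var}(Y_{p+t}\mid I_p)\le\mathbb E(Y_{p+t}-2Y_p+Y_{p-t})^2.$$
Select one noisy step from each pair as before. Lemma 2 and Jensen's inequality give
$$e_t+D(t+1)-D(t)\ge3u_te^{D(t+1)},\qquad u_t=\frac{c_2}{b(1+\sigma_t)},\tag{10}$$
with $c_2\in(0,1/2]$ independent of $C_2$.

Suppose that $e_t\le u_t$ for all $t\le t_*$. If $D(t)\ge0$, then (10) gives $D(t+1)\ge-1/2$, and hence $D(t+1)-D(t)\ge u_te^{D(t+1)}$. As $D(1)=0$, this holds for every $t\le t_*$, and so
$$e^{-D(t)}-e^{-D(t+1)}\ge u_t.$$
Summing gives $\sum_{t\le t_*}u_t\le1$, which contradicts (9) when $C_2$ is large.

Thus $e_t\ge c/(bt_*)$ for some $t\le t_*$. Since $Y_t$ takes at most $s(2t_*+1)$ values,
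$$Le_t\le\mathbb E[|U_L|\log|U_L|]+\log\{s(2t_*+1)\}.$$
We may therefore take $R=Cbt_*\log(3t_*)$. ∎

### Proofs for Section 4

**Proof of Proposition 2.** Let $G_i=\{t_{i-1}+1,\dots,t_i\}$ be the $i$th *gap*, and let $k_i=\lfloor\log_2d_i\rfloor$. Call the gap *short* if $d_i<K$, *medium* if $K\le d_i\le m/2$, and *long* otherwise.

*Step 1: the variables $s_B$.* Since $2^{K-1}\ge mK$, each gap which is not short contains a block $B_i$ with $|B_i|\ge\min(d_i/4,mK)$. The variable $s_{B_i}$ affects only the $i$th increment. Its contribution is uniform on an interval of length $|B_i|/(2K)$. Given all other variables, the $i$th constraint therefore has probability at most $C(K/d_i+1/m)$.

For a medium gap, let $Y_i$ be the average over $t\in G_i$ of $\sum_{B\ni t}a_{\operatorname{level}(B)}s_B'$. The increment lies in $[0,m/2]$, and $s_{B_i}$ contributes at most $d_i/(2K)$ to it. The constraint can therefore hold only if $Y_i$ lies in an interval $E_i'$ of length $3/K$, determined by the unselected variables $s_B$.

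Condition on these unselected variables and integrate out the $s_{B_i}$. It remains to bound the probability that $Y_i\in E_i'$ for all medium gaps, uniformly in the intervals.

*Step 2: the variables $s_B'$.* Rank the gaps, with longer gaps ranked higher and ties broken by position. The *neighbours* of a gap are the nearest higher-ranked gaps on its left and right, where these exist. Its *parent* $p(i)$ is the lower-ranked neighbour. This defines a binary tree, the Cartesian tree of the sequence $(d_i)$. Put $k_i^+=\min(k_{p(i)},K-1)$, with $k_i^+=K-1$ at the root, and let
$$\ell_i=k_i^+-k_i-J.$$

Call a medium gap *active* if $\ell_i\ge1$. For an active gap, use (6) to choose a level in $(k_i,k_i+\ell_i]$ with amplitude at least $\ell_i/\{2K(J+2)\}$. Blocks of this level are longer than $G_i$, so one of them, $B_i'$, covers at least half of $G_i$.

Except at the root, $|B_i'|\le d_{p(i)}/K$, so $B_i'$ cannot extend beyond either neighbour. Consequently,
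$$B_i'\text{ meets a higher-ranked gap }G_j\quad\Longrightarrow\quad|B_i'|\le d_j/K.\tag{11}$$
In particular, the blocks $B_i'$ are distinct.

Fix an active $j$. Any lower-ranked $B_i'$ which meets $G_j$ contains an endpoint of $G_j$, so there are at most two such blocks at each level. By (11), their total contribution to $Y_j$ lies between $0$ and $2\sum_ka_k/K=1/K$. Delete these contributions, and enlarge $E_j'$ to length $4/K$.

The resulting constraint involves $s_{B_j'}'$ with coefficient at least half its amplitude, and involves no selected variable of lower rank. We may thus integrate the selected variables one at a time, from the lowest rank upward. Each gives a factor $\min\{1,16(J+2)/\ell_j\}$.

*Step 3: summation.* We may take $\Psi_n(d)=\prod_i\omega(d_i,k_i^+)$, where, with $k=\lfloor\log_2d\rfloor$ and $J/0=\infty$,
$$\omega(d,k^+)=\begin{cases}1,&d\text{ short},\\[2pt] \dfrac{CK}d\min\Big\{1,\dfrac J{(k^+-k-J)_+}\Big\}\mathbb 1\{k\le k^+\},&d\text{ medium},\\[8pt] C(K/d+1/m),&d\text{ long}.\end{cases}$$

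Consider $\sum_d\omega(d,k^+)e^{-d/\tau}$. Short lengths contribute at most $K$. Medium lengths contribute at most $CK(J+J\log K)$. Long lengths up to $mK$ contribute at most $CKJ$, and the remaining lengths at most $C\tau/m$. The sum is therefore at most $C(KJ^2+\tau/m)$, uniformly in $k^+$.

The shape of the Cartesian tree determines the map $p$, and there are at most $4^n$ shapes. For each shape, sum over the $d_i$ from the leaves to the root. ∎

**Proof of Proposition 3.** We use a two-replica calculation, as for polymers in the $L_2$ regime [4]. The resets compensate for the normalization of the weights.

*Step 1: measures on route states.* Put $\mathcal U_t^i=U_t^i\lambda_t^i$, taken before any reset at time $t$, and $\mathcal U_t=\sum_i\mathcal U_t^i$. Let $\mathcal U_t^+$ be the same sum after the reset decision. Set
$$\mathcal V_t=\mathcal U_{t-1}^+P_t,\qquad\mathcal V_t^i=M^{-1}\mathbb 1_i\mathcal V_t,$$
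and let $\mathcal V_0$ be the uniform mixture of the fresh laws. The mass of $\mathcal V_t^i$ is $V_t^i$.

The normalizing constant in step 4 of Algorithm 2 is $MW_t^i$ times the density of $q_t^i$ at $\zeta_t^i$. Integrating over $\zeta_t^i$, and using the bounds on $f$ and $h_t$, we obtain
$$\mathbb E[\mathcal U_t^i\mid\mathcal F_{t-1}]=\mathcal V_t^i,\qquad\mathcal U_t^i\le\kappa\epsilon^2\mathcal V_t^i.\tag{12}$$
The $\mathcal U_t^i$ are conditionally independent. These facts also hold at $t=0$. Below, a bar denotes normalization to unit mass.

*Step 2: one sampling step.* Let $\chi(r,r')$ indicate that two route states lie in the same cell. Call a bounded symmetric function $F(r,r')\ge0$ *admissible* if $\|\mu\|_F^2:=\iint F\,d\mu\,d\mu\ge0$ for every finite signed measure $\mu$. The function $\chi$ is admissible. Admissibility is preserved by $F\mapsto P_t^{\otimes2}F$, and by $F\mapsto F(1+\gamma\chi)$ for $\gamma\ge0$.

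Condition on $\mathcal F_{t-1}$, and write $\Delta=(\mathcal U_t-\mathcal V_t)/|V_t|$ and $S=|U_t|/|V_t|$. For admissible $F$, (12) gives
$$\mathbb E\|\Delta\|_F^2\le\frac CM\|\bar{\mathcal V}_t\|_{F\chi}^2.\tag{13}$$
Also $S\in[\kappa^{-1},\kappa]$, $\mathbb ES=1$ and $\operatorname{Var}S\le C\|w_t\|^2$.

Expand the squared seminorm of $\bar{\mathcal U}_t=(\bar{\mathcal V}_t+\Delta)/S$. We have $\mathbb ES^{-2}\le1+C\operatorname{Var}S$. In the cross term we may replace $S^{-2}$ by $S^{-2}-1$, because $\mathbb E\Delta=0$. By Cauchy–Schwarz, that term is at most $C(\|\bar{\mathcal V}_t\|_F^2\operatorname{Var}S+\mathbb E\|\Delta\|_F^2)$.

Hence there is $\beta=\beta(\delta,\epsilon)\ge1$ such that, with $\gamma=\beta/M$,
$$\mathbb E\big[\|\bar{\mathcal U}_t\|_F^2\mid\mathcal F_{t-1}\big]\le e^{\beta\|w_t\|^2}\|\bar{\mathcal V}_t\|_{F(1+\gamma\chi)}^2.$$
Use this $\beta$ in Algorithm 2. Since $w_t$ is $\mathcal F_{t-1}$-measurable,
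$$\mathbb E\big[\mathbb 1\{\text{no reset at }t\}\|\bar{\mathcal U}_t\|_F^2\mid\mathcal F_{t-1}\big]\le e^{-1/\tau}\|\bar{\mathcal V}_t\|_{F(1+\gamma\chi)}^2,\qquad\tau=\theta N.\tag{14}$$
By (13), the same inequality holds without the bars.

*Step 3: the last reset.* We have $\Gamma/M=C_0(KJ^2/M+\theta)$. Choose $\theta$ small, and then the constant in the hypothesis on $M$ large, so that
$$\tau\ge1,\qquad 2e\beta\kappa^4\Gamma/M\le1/2.\tag{15}$$
In particular, $\gamma\Gamma\le1/2$.

Fix $p\ge1$, and note that $\|v_p\|^2=M^{-1}\|\bar{\mathcal V}_p\|_\chi^2$. Let $\chi_t$ indicate that two independent routes are in the same cell at time $t$. Iterating (14) backward, the contribution to $\mathbb E\|v_p\|^2$ from a last reset at time $s<p$ is at most
$$\frac{\mathbb P(\text{reset at }s)}M\,e^{-(p-s-1)/\tau}\,\sup\mathbb E\Big[\chi_p\prod_{s<t<p}(1+\gamma\chi_t)\Big].$$
The supremum is over starting positions at time $s$, with all block variables independent and uniform.

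Expand the product, and condition on one of the routes. Meetings at prescribed times confine the increments of the other route to arcs of length two. By Proposition 2, the supremum is at most
$$\sum_{l\ge1}\gamma^{l-1}\sum_{d_1+\dots+d_l=p-s}\Psi_l(d).$$
The total contribution from all $s<p$ is therefore at most $(2e\Gamma/M)\max_{s<p}\mathbb P(\text{reset at }s)$.

If there has been no reset, the two routes start from $\mathcal V_0$. In each term of the expansion, the first prescribed meeting then has probability $1/m$, independently of the block variables. This case contributes at most $N^{-1}\sum_{l\ge0}(\gamma\Gamma)^l\le2/N$.

The conditional probability of a reset at $s$ is at most $\tau^{-1}+\beta\|w_s\|^2$. Using Lemma 1 and (15), we conclude that
$$\mathbb E\|v_p\|^2\le\frac CN+\frac12\max_{s<p}\mathbb E\|v_s\|^2.$$
Since $\|v_0\|^2=1/N$, the first claim follows by induction.

For the second claim, repeat the argument without normalization. The reset probability is replaced by
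$$\mathbb E\big[|U_s|^2\,\mathbb 1\{\text{reset at }s\}\big]\le\tau^{-1}\mathbb E|V_p|^2+\beta\kappa^4\,\mathbb E\|V_s\|^2.$$
Here we used $|U_s|\le\kappa|V_s|$ and the martingale property of $(|V_t|)$. Thus
$$\mathbb E\|V_p\|^2\le\frac CN\,\mathbb E|V_p|^2+\frac12\max_{s<p}\mathbb E\|V_s\|^2.$$
As $\mathbb E|V_p|^2$ is non-decreasing in $p$, induction completes the proof. ∎
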